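\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\tp}{^{\top}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ul}{\underline}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\VV}{\mathrm{VV}}
\newcommand{\VN}{\mathrm{VN}}
\newcommand{\AZ}{\mathrm{AZ}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\begin{document}

\title{\Large\bf Assumption-free lower confidence bounds for the multivariate coefficient of variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what can be inferred about a multivariate coefficient of variation (MCV) from $n$ i.i.d.\ observations in $\R^d$ if the level must hold in finite samples for every distribution with finite fourth moments, nonzero mean and regular covariance matrix. Upper confidence bounds and tests for contrasts are then trivial. For lower bounds and $d\ge2$, the four common definitions part ways. Reyment's MCV admits only trivial bounds, and every bound for the Albert--Zhang MCV is a bound for the Voinov--Nikulin MCV. The Van Valen and Voinov--Nikulin MCVs admit bounds that agree to first order with the Wald bound when $d$ is fixed. Our main result concerns the Voinov--Nikulin MCV in growing dimension, where its estimator is biased. We remove the bias while retaining validity for every distribution. The tool is a distribution-free inequality for the degrees of freedom of a least squares fit. If $\limsup d/n<1$ and the MCV stays bounded, the resulting bound has relative error $n^{-1/2}$, up to logarithmic factors, for normal data and for a class of sub-Gaussian data. If $\liminf d/n>1$, no valid bound is consistent at any sequence of normal distributions.
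\end{abstract}

\section{Introduction}\label{sec:intro}

The coefficient of variation relates the spread of a measurement to its size. A lower confidence bound for it certifies, for instance, that an assay misses a precision requirement. Its reciprocal, the standardized mean, is known in finance as the Sharpe ratio, so the same bound limits the attainable reward per unit of risk. For a random vector with mean $\mu$ and covariance matrix $\Sigma$, four multivariate coefficients of variation (MCVs) are in use:
\begin{equation}\label{eq:mcv}
C^{\RR}=\sqrt{\frac{(\det\Sigma)^{1/d}}{\mu\tp\mu}},\quad
C^{\VV}=\sqrt{\frac{\tr\Sigma}{\mu\tp\mu}},\quad
C^{\VN}=\frac1{\sqrt{\mu\tp\Sigma^{-1}\mu}},\quad
C^{\AZ}=\frac{\sqrt{\mu\tp\Sigma\mu}}{\mu\tp\mu}.
\end{equation}
They go back to \citet{R60}, \citet{VV74}, \citet{VN96} and \citet{AZ10}, in this order.

The tests of \citet{AH17} for $C^{\VN}$ need a (semi-)parametric model. \citet{DS20} removed this requirement and covered factorial designs by Wald-type and permutation tests, which they later extended to all four definitions \citep{DS23}. These methods rest essentially on finite fourth moments. Outside exchangeability, however, their guarantees are limits for a fixed distribution and a fixed dimension, and in the simulations of \citet{DS20} the Wald-type tests become more liberal as $d$ grows. This leads to our question: \emph{which statements about an MCV can be made at a guaranteed level on this whole nonparametric model, and up to which dimension?}

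For a mean, no such statement is possible \citep{BS56}. Some other functionals admit one-sided bounds \citep{D88}. The MCV of Voinov and Nikulin is a candidate, because it is a monotone function of the minimal risk in the regression of the constant $1$ on the observations \citep[cf.][]{BJ99}. Minimal risks can be bounded from below by their empirical counterparts, as is customary in stochastic programming \citep{MMW99}. The closest work to ours is that of \citet{MLB25}, who study distribution-free lower bounds for the minimal risk of a model class. For linear regression they give bounds that do not exceed the minimal training loss, and a hardness result for Gaussian designs with $d$ sufficiently larger than $n$.

The training loss, however, is too small. For normal data it misses the minimal risk by the factor $1-d/n$, so bounds below it are inconsistent when $d$ is proportional to $n$. Bias corrections for functionals of this type are available under normality \citep{KZ07} and under conditions on moment ratios, tails or the spectrum \citep{KV18,CK26,HLP26,LLGL26}. Their justification uses those conditions, and none of them gives finite-sample coverage on the whole model. One may therefore suspect that the bias is the price of making no assumptions. We show that it is not. In detail, we obtain
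\begin{enumerate}[(i)]
\item a classification of the four definitions: for $d\ge2$, only $C^{\VV}$ and $C^{\VN}$ admit lower bounds that are valid and consistent on the whole model;
\item valid bounds for these two that lose nothing to first order against the Wald bound when $d$ is fixed;
\item a bias-corrected bound for $C^{\VN}$ that is valid for every distribution and all $d<n$. Its relative error is $n^{-1/2}$, up to logarithmic factors, if $\limsup d/n<1$, the MCV is bounded and the data are normal or, more generally, satisfy Assumption~\ref{ass};
\item a proof that no valid bound for $C^{\VN}$ is consistent at normal data if $\liminf d/n>1$.
\end{enumerate}
Point (iii) is the main contribution. It rests on the observation that the off-diagonal entry of a hat matrix is a positive definite kernel in the two observations involved. As a consequence, i.i.d.\ data always overfit, on average, at least as much as their leverages indicate. This is the direction that a lower bound needs.

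Section~\ref{sec:setup} fixes the model. Section~\ref{sec:limits} shows what cannot be inferred, and Section~\ref{sec:wald} constructs the Wald-type bounds. Growing dimension is treated in Section~\ref{sec:high}. Two examples follow in Section~\ref{sec:examples} and open problems in Section~\ref{sec:concl}. The proofs are collected in the appendix.

\section{The set-up}\label{sec:setup}

Let $\mc P$ be the set of all distributions on $\R^d$ with finite fourth moments, mean $\mu\ne0$ and regular covariance matrix $\Sigma$. No bounds on these quantities are supposed to be known. We observe i.i.d.\ vectors $X_1,\dots,X_n$ from some $P\in\mc P$, where $n\ge2$, and write $X$ for a generic one. We fix $\alpha\in(0,1/2)$ and denote the $(1-\alpha)$-quantile of $N(0,1)$ by $z$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

\begin{definition}
Let $C$ be one of the MCVs in \eqref{eq:mcv}. A statistic $\ul C$ with values in $[0,\infty]$ is an \emph{assumption-free lower bound} for $C$ if
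\[
P^n\{\ul C\le C(P)\}\ge1-\alpha\quad\text{for all }P\in\mc P.
\]
Upper bounds are defined analogously.
\end{definition}

A lower bound for $C$ is the same as an upper bound for the standardized mean $B=1/C$. It is convenient to work on the scale $\Lambda=C^2/(1+C^2)\in(0,1)$. For the definitions $\VN$ and $\VV$, minimizing a quadratic function shows that
\begin{equation}\label{eq:risk}
\Lambda=\min_{w\in\R^d}E\,\ell(w,X),\qquad
\begin{aligned}
\ell^{\VN}(w,x)&=(1-w\tp x)^2,\\
\ell^{\VV}(w,x)&=1-2w\tp x+|w|^2|x|^2 .
\end{aligned}
\end{equation}
Both losses are nonnegative. We denote the minimizer by $w^*$. The empirical minimum $\wh\Lambda=\min_wn^{-1}\sum_j\ell(w,X_j)$ equals $\wh C^2/(1+\wh C^2)$, where $\wh C$ is the usual plug-in estimator with divisor $n$. A bound $\ul\Lambda\in[0,1]$ always comes with the bound $\ul C=\{\ul\Lambda/(1-\ul\Lambda)\}^{1/2}$.

In a factorial design there are $k$ independent samples from $P_1,\dots,P_k\in\mc P$. The null hypotheses of \citet{DS20} are $H(C_1,\dots,C_k)\tp=0$ and $H(B_1,\dots,B_k)\tp=0$ for a contrast matrix $H$, that is, a matrix whose rows sum to zero.

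\section{Limits of assumption-free inference}\label{sec:limits}

Finitely many observations cannot exclude a rare, distant contamination. The four MCVs react to such contaminations differently.

\begin{theorem}\label{th:limits}
The following statements hold for all sample sizes.
\begin{enumerate}[(i)]
\item For each of the four MCVs, every assumption-free upper bound equals $\infty$ with probability at least $1-\alpha$ under every $P\in\mc P$.
\item For each of the four MCVs, a test of a contrast hypothesis that has level $\alpha$ on $\mc P^k$ has power at most $\alpha$ against every alternative.
\item If $d\ge2$, every assumption-free lower bound for $C^{\RR}$ equals $0$ with probability at least $1-\alpha$ under every $P\in\mc P$.
\item A statistic is an assumption-free lower bound for $C^{\AZ}$ if and only if it is one for $C^{\VN}$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are routine instances of the argument of \citet{BS56}. Part (iv) is less expected. We always have $C^{\VN}\le C^{\AZ}$, with equality only if $\mu$ is an eigenvector of $\Sigma$, and the excess can never be certified. Hence only lower bounds for $C^{\VV}$ and $C^{\VN}$ remain to be studied. In a factorial design they can be applied to each group at confidence level $(1-\alpha)^{1/k}$, which gives simultaneous lower bounds for all cell MCVs and their marginal averages.

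\section{Wald-type bound}\label{sec:wald}

By \eqref{eq:risk}, $\Lambda$ is the mean of the nonnegative variable $\ell(w^*,X)$. Finite-sample inference for such means that is also asymptotically efficient is an established topic; see \citet{RW00} for bounded and \citet{ZD26} for nonnegative variables. The following simple version suffices for us.

Given $y_1,\dots,y_n\ge0$, remove one largest value $m$. Let $\bar y$ and $s^2$ be the mean and the variance, with divisor $N=n-1$, of the remaining values. For a constant $\kappa$ put
\[
L(y_1,\dots,y_n)=\bar y-\frac{zs}{\sqrt N}-\frac{\kappa m}{N}.
\]

\begin{lemma}\label{lem:mean}
There is a constant $\kappa>0$, depending only on $\alpha$, such that $\Pr\{L(Y_1,\dots,Y_n)>EY_1\}\le\alpha$ for all $n\ge2$ and all i.i.d.\ nonnegative integrable $Y_1,\dots,Y_n$.
\end{lemma}

Since $w^*$ is unknown, we take the least favorable $w$:
\[
\ul\Lambda_W=\max\Big\{0,\ \inf_{w\in\R^d}L\big(\ell(w,X_1),\dots,\ell(w,X_n)\big)\Big\}.
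\]

\begin{theorem}\label{th:wald}
Let $C=C^{\VN}$ or $C=C^{\VV}$.
\begin{enumerate}[(i)]
\item $\ul C_W$ is an assumption-free lower bound for $C$, and $\ul\Lambda_W\le\wh\Lambda$.
\item Fix $d$ and $P\in\mc P$, and let $\sigma_C^2$ be the asymptotic variance of $n^{1/2}(\wh C-C)$. Then
\[
\ul C_W=\wh C-z\sigma_Cn^{-1/2}+o_p(n^{-1/2}).
\]
\item Let $C=C^{\VV}$, and let $d$ and $P\in\mc P$ depend arbitrarily on $n$, subject to $E|X|^4\le K(E|X|^2)^2$ for a constant $K$. Then $\ul\Lambda_W=\Lambda+O_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The expansion in (ii) is that of the one-sided Wald bound derived from the central limit theorems of \citet{DS20,DS23}. By (iii), the dimension is no obstacle for $C^{\VV}$. For $C^{\VN}$ it is one, because $\ul\Lambda_W$ inherits the downward bias of $\wh\Lambda$.

\section{Bias correction in growing dimension}\label{sec:high}

From now on $C=C^{\VN}$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the column space of the matrix with rows $X_1\tp,\dots,X_n\tp$, and let $h_j=\Pi_{jj}$ be the leverages. In a linear model with conditionally centered errors $e_j$, the residual sum of squares has expectation $E\sum_j(1-h_j)e_j^2$. Our regression is far from this situation, since its errors $1-w^{*\top}X_j$ are functions of the regressors. Nevertheless, one half of the identity survives.

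\begin{lemma}\label{lem:df}
Let $(X_j,e_j)$, $j=1,\dots,n$, be i.i.d.\ in $\R^d\times\R$ with $Ee_1^2<\infty$. Then $E(e_1e_2\Pi_{12})\ge0$, and therefore
\[
E\min_{\delta\in\R^d}\sum_{j=1}^n(e_j-\delta\tp X_j)^2\le E\sum_{j=1}^n(1-h_j)e_j^2 .
\]
\end{lemma}

For $d=1$, the positivity follows from $1/v=\int_0^\infty e^{-tv}\,dt$, a standard device for self-normalized sums \citep[cf.][]{FJT02}. We have not found the multivariate statement in the literature.

Lemma~\ref{lem:df} suggests dividing the residual sum of squares $n\wh\Lambda$ by $n-d$. Two things can still go wrong. The sum need not concentrate around its expectation, and large errors may sit on observations of low leverage. Truncating the loss cures the first problem and reduces the second one to an observable quantity. Let $d<n$, fix $b>0$ and put $b'=b/(1-d/n)$. Define
\[
R(\lambda)=\inf_{w\in\R^d}\sum_{j=1}^n\min\Big\{\frac{(1-w\tp X_j)^2}{\lambda},\,b\Big\},\qquad
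\Delta=\sum_{j=1}^n\Big(\frac dn-h_j\Big)_+ .
\]
The \emph{corrected bound} is
\begin{equation}\label{eq:bound}
\ul\Lambda_*=\sup\{\lambda\in(0,1):R(\lambda)>\tau\},\qquad
\tau=n-d+b'\Big(\Delta+\sqrt{2n\log(1/\alpha)}\Big),
\end{equation}
with $\sup\emptyset=0$. Like $C^{\VN}$ itself, it is invariant under regular linear transformations of the data.

\begin{theorem}\label{th:valid}
For all $d<n$ and $b>0$, $\ul C_*$ is an assumption-free lower bound for $C^{\VN}$.
\end{theorem}

The proof uses only second moments. It also makes no use of the fact that the response is constant. Replacing $1-w\tp X_j$ by $Y_j-w\tp X_j$ and letting $\lambda$ range over $(0,\infty)$ therefore gives a distribution-free lower bound for a positive minimal risk $\min_wE(Y-w\tp X)^2$, which is the problem of \citet{MLB25}.

To describe the accuracy of the bound, we let $d$ and $P$ depend on $n$. The next condition is needed only for this purpose and not for coverage.

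\begin{assump}\label{ass}
There is a constant $K$, not depending on $n$, such that $\xi=\Sigma^{-1/2}(X-\mu)$ satisfies, for all unit vectors $u$ and all symmetric matrices $A$:
\begin{enumerate}[(a)]
\item $E\exp\{(u\tp\xi)^2/K^2\}\le2$;
\item $u\tp\xi$ has a Lebesgue density bounded by $K$;
\item $\Var(\xi\tp A\xi)\le Kd\|A\|^2$.
\end{enumerate}
\end{assump}

All normal distributions satisfy this with one $K$, whatever $\mu$ and $\Sigma$ are. So do all $\xi$ with independent coordinates whose sub-Gaussian norms and densities are uniformly bounded; for (b) see \citet[Theorem 1.2]{RV15}.

\begin{theorem}\label{th:rate}
Suppose Assumption~\ref{ass} and $d\le(1-\gamma)n$ for a fixed $\gamma\in(0,1)$. Let $b=b_n$ satisfy $b/\log n\to\infty$ and $b/\sqrt n\to0$. Then $\ul\Lambda_*=\min\{1,n\wh\Lambda/\tau\}$ with probability tending to one, and
\[
\frac{\wh\Lambda}{\Lambda}=1-\frac dn+O_p\Big(\frac b{\sqrt n}\Big),\qquad
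\frac{\ul\Lambda_*}{\Lambda}=1+O_p\Big(\frac b{\sqrt n}\Big).
\]
In particular, $\ul C_*/C=1+O_p(b/\sqrt n)$ if $C$ stays bounded.
\end{theorem}

The choice $b=\log^2n$ works for all $\gamma$ and $K$. Apart from the factor $b$, the rate cannot be improved. Indeed, $N(\mu,I)$ is contiguous to the normal distribution whose standard deviation in the direction of $\mu$ is $1-n^{-1/2}$, and this change multiplies $C$ by $1-n^{-1/2}$.

The restriction on the dimension cannot be relaxed either, except possibly in the boundary case $d/n\to1$. The next result adapts the Wishart comparison of \citet{MLB25} to the MCV, in a form that is informative for every ratio $d/n>1$.

\begin{theorem}\label{th:imposs}
Let $d\ge n+3$, and let $\ul C$ be a lower bound for $C^{\VN}$ with coverage at least $1-\alpha$ under all normal distributions in $\mc P$. Then, for every normal $P\in\mc P$,
\[
P^n(\ul C=0)\ge(1-\alpha)^2\Big(1-\frac n{d-2}\Big).
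\]
\end{theorem}

Thus, at normal data, the critical ratio for a consistent lower bound is $d/n=1$. This holds whether the bound has to be valid only under normality or on all of $\mc P$.

\section{Illustrative examples}\label{sec:examples}

\subsection{Two features of unequal precision}
Let $d=2$, $\mu=(1,1)\tp$ and $\Sigma=\operatorname{diag}(1,10^{-4})$. Then $C^{\RR}\approx0.07$, $C^{\VV}\approx0.71$, $C^{\VN}\approx0.01$ and $C^{\AZ}\approx0.50$. By Theorem~\ref{th:wald}, the second and the third value can be certified to any accuracy from enough data. By Theorem~\ref{th:limits}, whatever the sample size, an assumption-free bound for $C^{\AZ}$ exceeds $0.01$ with probability at most $\alpha$. One for $C^{\RR}$ is positive with probability at most $\alpha$.

\subsection{Many features}
Let the data be normal with $C^{\VN}=0.2$ and $d=n/2$. By Theorem~\ref{th:rate}, $\wh\Lambda$ tends to $\Lambda/2=1/52$, so $\wh C$ tends to $51^{-1/2}\approx0.14$. No bound that lies below the estimator can certify more than this. The corrected bound with $b=\log^2n$ tends to $0.2$ and has the same finite-sample guarantee as $\ul C_W$.

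\section{Conclusions}\label{sec:concl}

On the full nonparametric model, finite-sample inference for MCVs is confined to lower bounds, and for $d\ge2$ these can be consistent throughout the model only for $C^{\VV}$ and $C^{\VN}$. Within these limits, the guarantee is asymptotically cheap. It costs nothing to first order in fixed dimension. At normal data with bounded MCV, it costs only logarithmic factors as long as $d/n$ stays below one.

Our constructions establish what is attainable and are not tuned for small samples. The constants are conservative, computing $R(\lambda)$ is in general a combinatorial problem of trimmed least squares type, and we have not run simulations. Three questions remain open. We do not know whether the factor $b$ in Theorem~\ref{th:rate} can be removed, or what happens for $d/n\to1$. Moreover, part (c) of Assumption~\ref{ass} keeps the leverages nearly equal. When they are not, as for multivariate $t$-distributions, \eqref{eq:bound} remains valid but we do not claim that it is consistent. Applying Lemma~\ref{lem:df} to reweighted observations seems a natural way forward.

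\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:limits}}
Let $P\in\mc P$ and $P_\eps=(1-\eps)P+\eps Q$ with $\eps\in(0,1)$. The total variation distance between $P^n$ and $P_\eps^n$ is at most $n\eps$, whatever $Q$ is. All the $P_\eps$ below belong to $\mc P$.

For $Q=N(\mu,t\Sigma)$, the mixture has mean $\mu$ and covariance matrix $(1-\eps+\eps t)\Sigma$. Hence, for every $\eps$ and every $c\ge C(P)$, some $t\geq1$ gives $C(P_\eps)=c$. An assumption-free upper bound therefore satisfies $P^n(\overline C\ge c)\ge1-\alpha-n\eps$. Letting $\eps\to0$ and $c\to\infty$ proves (i). For (ii), contaminate all groups in this way with the common value $c=\max_iC(P_i)$. The contaminated distributions satisfy every contrast hypothesis, so the power at $(P_1,\dots,P_k)$ is at most $\alpha$ plus $\eps$ times the total sample size.

Now let $Q$ be the point mass at $\mu+\delta/\eps$. Then $P_\eps$ has mean and covariance matrix
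\[
\mu_\eps=\mu+\delta,\qquad\Sigma_\eps=(1-\eps)(\Sigma+\delta\delta\tp/\eps).
\]
For (iii), take $\delta=t\mu$ and let $t\to\infty$ with $\eps$ fixed. Then $\det\Sigma_\eps=O(t^2)$ and $C^{\RR}(P_\eps)^2=O(t^{2/d-2})\to0$. Hence $P^n(\ul C\le c)\ge1-\alpha-n\eps$ for all $c,\eps>0$.

For (iv), the Cauchy--Schwarz inequality gives $C^{\VN}\le C^{\AZ}$, which proves one direction. For the other one, put $u=\Sigma^{-1}\mu/|\Sigma^{-1}\mu|$ and $\delta=(u\tp\mu)u-\mu$. Then $u\tp\delta=0$ and $\mu_\eps=(u\tp\mu)u\ne0$, so
\[
C^{\AZ}(P_\eps)^2=\frac{u\tp\Sigma_\eps u}{(u\tp\mu)^2}=(1-\eps)\frac{u\tp\Sigma u}{(u\tp\mu)^2}=(1-\eps)\,C^{\VN}(P)^2 .
\]
A lower bound for $C^{\AZ}$ thus satisfies $P^n\{\ul C\le C^{\VN}(P)\}\ge1-\alpha-n\eps$ for every $\eps$. \qed

\subsection{Proof of Lemma \ref{lem:mean}}
Write $Y_j=g(U_j)$ with the quantile function $g$ and independent uniform $U_j$. Condition on the value $t$ and the index of $\max_jU_j$. The remaining $N$ variables are then i.i.d.\ with the law of $g(tU_1)$. This law is supported by $[0,m]$, where $m=g(t)$, and has a mean $\nu\le EY_1$. It suffices to show that $L>\nu$ has conditional probability at most $\alpha$.

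Let $\sigma^2$ be the variance of this law. If $\sigma=0$, then $L\le\nu$. Otherwise put $\rho=m/(\sigma\sqrt N)\ge N^{-1/2}$ and $S=\sqrt N(\bar y-\nu)$. The event in question is $\{S>zs+\kappa\rho\sigma\}$. By Chebyshev's inequality its probability is at most $(\kappa\rho)^{-2}$. So we may suppose $\kappa\rho<\alpha^{-1/2}$. Requiring $\kappa\ge\alpha^{-1/2}$, we then have $\rho<1$.

The mean of the $N$ squared deviations from $\nu$ has expectation $\sigma^2$ and variance at most $\rho^2\sigma^4$. Also, $E(\bar y-\nu)^2\le\rho^2\sigma^2$. By Chebyshev's and Markov's inequalities, $\sigma/2\le s\le2\sigma$ outside an event of probability $8\rho^2\le8\rho$. Outside that event, $L>\nu$ implies $S/s>z+\kappa\rho/2$.

By \citet[Theorem 1.1]{BG96}, the distribution function of Student's statistic $S/s$ differs from $\Phi$ by at most $A\beta_3/(\sigma^3\sqrt N)$. Here $A$ is an absolute constant and $\beta_3\le m\sigma^2$ is the third absolute central moment. With the standard normal density $\phi$, the conditional probability is therefore at most
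\[
1-\Phi(z+\kappa\rho/2)+(A+8)\rho\le\alpha-\frac{\kappa\rho}2\,\phi\Big(z+\frac1{2\sqrt\alpha}\Big)+(A+8)\rho .
\]
This is at most $\alpha$ once $\kappa\ge2(A+8)/\phi(z+\alpha^{-1/2}/2)$. \qed

\subsection{Proof of Theorem \ref{th:wald}}
Write $L(w)$ for $L$ evaluated at the losses $\ell(w,X_1),\dots,\ell(w,X_n)$. Let $M(w)$, $V(w)^2$ and $m(w)$ be the mean, the variance (with divisor $n$) and the maximum of all $n$ losses. We have $\ul\Lambda_W\le\max\{0,L(w^*)\}$ and $L(w)\le M(w)$. Hence (i) follows from Lemma~\ref{lem:mean} and \eqref{eq:risk}.

Removing the maximum changes the mean by at most $m/N$, and $0\le nV^2-Ns^2\le m^2$. Hence, for a constant $\kappa'$ depending only on $\alpha$,
\begin{equation}\label{eq:Lw}
\big|L(w)-M(w)+zV(w)/\sqrt n\big|\le\kappa'm(w)/n .
\end{equation}

For (ii), let $\wh w$ minimize $M$ and put $v=w-\wh w$. The function $M$ is quadratic and its Hessian converges to a positive definite matrix. Thus $\wh w=w^*+O_p(n^{-1/2})$, and $M(w)\ge\wh\Lambda+c|v|^2$ for all $w$ with probability tending to one, for some $c>0$. Finite fourth moments give $\max_j|X_j|^2=o_p(\sqrt n)$. Together with the triangle inequality for the empirical $L^2$-norm, they yield, uniformly in $w$,
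\[
m(w)=(1+|v|^2)\,o_p(\sqrt n),\qquad|V(w)-V(\wh w)|=(|v|+|v|^2)\,O_p(1).
\]
Insert this in \eqref{eq:Lw}. The term $c|v|^2$ absorbs the other multiples of $|v|^2$, and it absorbs $|v|\,O_p(n^{-1/2})$ up to $O_p(1/n)$. Comparing with the value at $v=0$, we get
\[
\inf_wL(w)=\wh\Lambda-zV(\wh w)/\sqrt n+o_p(n^{-1/2}).
\]
Now $V(\wh w)^2$ converges in probability to $\Var\ell(w^*,X)$. This is the asymptotic variance of $\wh\Lambda$, because $\wh\Lambda=M(w^*)+O_p(1/n)$. The $\delta$-method completes the proof of (ii).

For (iii), note that $\Lambda$ and $\ul\Lambda_W$ are unchanged when $X$ is multiplied by a positive constant. So let $E|X|^2=1$, which gives $\Lambda=1-|\mu|^2$. Both $V(w)$ and $m(w)/\sqrt n$ are bounded by the empirical $L^2$-norm of the losses, and $\ell(w,x)\le2+2|w|^2|x|^2$. By \eqref{eq:Lw}, $L(w)\ge M(w)-\eta(1+|w|^2)$ for all $w$, where $\eta=O_p(n^{-1/2})$. Let $\wh\mu$ and $\wh m_2$ be the sample means of $X$ and $|X|^2$. With probability tending to one,
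\[
1-\eta-\frac{|\wh\mu|^2}{\wh m_2-\eta}\le\ul\Lambda_W\le1-\frac{|\wh\mu|^2}{\wh m_2}.
\]
The claim follows from $E|\wh\mu-\mu|^2\le1/n$ and $\Var\wh m_2\le K/n$. \qed

\subsection{Proof of Lemma \ref{lem:df}}
For $\rho>0$ let $\Pi^\rho_{ij}=X_i\tp(\rho I+\sum_lX_lX_l\tp)^{-1}X_j$. These entries are bounded by $1$ in absolute value and tend to $\Pi_{ij}$ as $\rho\to0$. By dominated convergence it suffices to prove $E(e_1e_2\Pi^\rho_{12})\ge0$.

Condition on $X_3,\dots,X_n$ and put $x_j=(\rho I+\sum_{l\ge3}X_lX_l\tp)^{-1/2}X_j$ for $j=1,2$. The pairs $(x_1,e_1)$ and $(x_2,e_2)$ are conditionally i.i.d. If $\Gamma$ is the $2\times2$ Gram matrix of $x_1,x_2$, the upper left $2\times2$ block of $\Pi^\rho$ equals $I-(I+\Gamma)^{-1}$. With $a_j=(1+|x_j|^2)^{-1/2}$ and $u_j=a_jx_j$, so that $|u_j|<1$, we obtain
\[
\Pi^\rho_{12}=\frac{x_1\tp x_2}{(1+|x_1|^2)(1+|x_2|^2)-(x_1\tp x_2)^2}=a_1a_2\sum_{p=0}^\infty(u_1\tp u_2)^{2p+1}.
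\]
All terms of the series have the same sign, so their absolute values sum to $|\Pi_{12}^\rho|\le1$. Fubini's theorem gives
\[
E(e_1e_2\Pi^\rho_{12}\mid X_3,\dots,X_n)=\sum_{p=0}^\infty\Big|E\big(e_1a_1u_1^{\otimes(2p+1)}\mid X_3,\dots,X_n\big)\Big|^2\ge0 .
\]
Finally, the minimum in the lemma equals $\sum_j(1-h_j)e_j^2-\sum_{i\ne j}e_ie_j\Pi_{ij}$. \qed

\subsection{Proof of Theorem \ref{th:valid}}
Put $c=d/n$ and $e_j=(1-w^{*\top}X_j)/\sqrt\Lambda$, so that $Ee_j^2=1$. The function $R$ is nonincreasing. Hence $\ul\Lambda_*>\Lambda$ implies $R(\Lambda)>\tau$, and we have to show that this event has probability at most $\alpha$. We use the formula
\[
h_j=\sup_w\frac{(w\tp X_j)^2}{\sum_l(w\tp X_l)^2}\qquad(0/0=0).
\]
It shows that deleting observations cannot decrease the leverages of the remaining ones.

\emph{Expectation.} Let $I_j$ be the indicator of $e_j^2\le b'$. Bounding the truncated loss by its first argument if $I_j=1$, and by $b$ otherwise, gives
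\[
R(\Lambda)\le\min_\delta\sum_j(I_je_j-\delta\tp I_jX_j)^2+b\sum_j(1-I_j).
\]
Apply Lemma~\ref{lem:df} to the i.i.d.\ pairs $(I_jX_j,I_je_j)$. Their leverages are at least $h_j$ whenever $I_j=1$. Therefore
\[
ER(\Lambda)\le E\sum_j\big\{I_j(1-h_j)e_j^2+(1-I_j)b\big\}.
\]
If $I_j=1$, then $(1-h_j)e_j^2\le(1-c)e_j^2+b'(c-h_j)_+$. If $I_j=0$, then $b=(1-c)b'\le(1-c)e_j^2$. Summing over $j$ yields
\begin{equation}\label{eq:exp}
E\{R(\Lambda)-b'\Delta\}\le n-d .
\end{equation}

\emph{Concentration.} Changing one observation changes $R(\Lambda)$ by at most $b$. To treat $\Delta$, let $h_j^{(i)}\ge h_j$, $j\ne i$, be the leverages after deleting $X_i$. The quantity $\Delta^{(i)}=\sum_{j\ne i}(c-h_j^{(i)})_+$ does not depend on $X_i$. Leverages sum to the rank of the data matrix, so $\sum_{j\ne i}(h_j^{(i)}-h_j)\le h_i$. It follows that
\[
0\le\Delta-\Delta^{(i)}\le h_i+(c-h_i)_+\le1 .
\]
Thus $R(\Lambda)-b'\Delta$ has differences bounded by $b+b'\le2b'$. By the bounded differences inequality \citep{M89}, it exceeds its expectation by more than $t$ with probability at most $\exp\{-t^2/(2nb'^2)\}$. Taking $t=b'\sqrt{2n\log(1/\alpha)}$ and using \eqref{eq:exp} completes the proof. \qed

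\subsection{Proof of Theorem \ref{th:rate}}
Let $n$ be large. The constants $K_0,K_1,\ldots\ge1$ depend only on $K$ and $\gamma$. Keep $c$ and $e_j$ from the previous proof, and put $Z_j=(EXX\tp)^{-1/2}X_j$ and $\bar\xi_j=(1,\xi_j\tp)\tp$. The normal equations give $E(e_jZ_j)=0$. Hence $(e_j,Z_j\tp)\tp$ is a linear function of $\bar\xi_j$, and both vectors have second moment matrix $I_{d+1}$. Consequently,
\begin{equation}\label{eq:orth}
(e_j,Z_j\tp)\tp=O\bar\xi_j\quad\text{for a deterministic orthogonal matrix }O.
\end{equation}
Let $\Xi$ and $Z$ be the matrices with rows $\bar\xi_j\tp$ and $Z_j\tp$, and let $e=(e_1,\dots,e_n)\tp$. A subscript $S\subset\{1,\dots,n\}$ selects rows. Put $r=(I-\Pi)e$ and
\[
F_D=\min_\delta\sum_{j\notin D}(e_j-\delta\tp Z_j)^2,\qquad F=F_\emptyset=|r|^2=n\wh\Lambda/\Lambda .
\]
Interchanging the two minimizations in the definition of $R$ gives
\begin{equation}\label{eq:Rmin}
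R(t\Lambda)=\min_{D\subset\{1,\dots,n\}}\{F_D/t+b|D|\}\qquad(t>0).
\end{equation}

\emph{Step 1: singular values.} Let $\mc E$ be the event that $\Xi_S\tp\Xi_S$ has all its eigenvalues in $[n/K_1,K_1n]$ for every $S$ with $|S|\ge N=\lceil(1-\gamma/2)n\rceil$. We claim that $\Pr(\mc E^c)\le3e^{-n}$ for a suitable $K_1$.

By (a) and the norm bound for matrices with independent isotropic sub-Gaussian rows \citep[Theorem 4.6.1]{V18}, we have $\|\Xi\|\le K_0\sqrt n$ outside an event of probability $2e^{-n}$. Let $|S|=N\ge n/2$, and let $\bar u=(u_0,u\tp)\tp$ be a unit vector. If $|u|<1/(4K_0)$, the norm bound gives
\[
|\Xi_S\bar u|\ge|u_0|\sqrt N-\sqrt n/4\ge\sqrt n/4 .
\]
If $|u|\ge1/(4K_0)$, then by (b) the entries of $\Xi_S\bar u$ are independent with densities bounded by $4K_0K$. A ball of radius $t\sqrt N$ in $\R^N$ has volume at most $(t\sqrt{2\pi e})^N$. Hence $\Pr(|\Xi_S\bar u|\le2t\sqrt n)\le(K_2t)^N$ for $t\in(0,1/4)$.

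The unit vectors of the second kind have a $(t/K_0)$-net with at most $(3K_0/t)^{d+1}$ points. Since $N-d-1\ge\gamma n/4$, a union bound over this net and over all $S$ has total probability at most
\[
2^n(3K_0/t)^{d+1}(K_2t)^N\le(6K_0K_2\,t^{\gamma/4})^n\le e^{-n}
\]
for a small constant $t$. Outside the exceptional events, $|\Xi_S\bar u|\ge t\sqrt n$ for all such $S$ and all unit vectors $\bar u$. This proves the claim.

By \eqref{eq:orth}, on $\mc E$ the matrices $Z_S\tp Z_S$ obey the same eigenvalue bounds, and $|e|^2\le K_1n$. Let $\mc E_j\supset\mc E$ be the event that the eigenvalue bounds for $\Xi_S\tp\Xi_S$ hold for the single set $S=\{1,\dots,n\}\setminus\{j\}$. It is independent of $X_j$.

\emph{Step 2: leverages.} On $\mc E_j$ put $G_j=(\sum_{l\ne j}Z_lZ_l\tp)^{-1}$. Then $\|G_j\|\le K_1/n$ and $h_j=q_j/(1+q_j)$ with $q_j=Z_j\tp G_jZ_j$. Given the other observations, $q_j$ has mean $\tr G_j$. By \eqref{eq:orth} it is a quadratic form in $\bar\xi_j$ whose matrix has norm at most $K_1/n$. By (c), its conditional variance is $O(d/n^2)=O(1/n)$.

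Let $G=(Z\tp Z)^{-1}$ and $\bar h=\tr G/(1+\tr G)$. The matrix $G_j-G$ has rank at most one and lies between $0$ and $G_j$, so $|\tr G_j-\tr G|\le K_1/n$. On $\mc E$ the leverages have average $c$. Hence, on $\mc E$,
\[
\sum_j(h_j-c)^2\le\sum_j(h_j-\bar h)^2\le2\sum_j(q_j-\tr G_j)^2+2K_1^2/n .
\]
Taking expectations and using Step 1, we obtain
\begin{equation}\label{eq:lev}
E(h_1-c)^2=O(1/n),\qquad E\Delta=O(\sqrt n).
\end{equation}
Since $b'\le b/\gamma$, it follows that $\tau=n-d+O_p(b\sqrt n)$.

\emph{Step 3: the truncation is inactive.} On $\mc E_j$ let $\delta_j$ be the least squares coefficient computed without observation $j$. Then
\[
|\delta_j|^2n/K_1\le\sum_{l\ne j}e_l^2\le K_1n,\qquad r_j=(1-h_j)(e_j-\delta_j\tp Z_j).
\]
Given the other observations, $e_j-\delta_j\tp Z_j$ is sub-Gaussian with bounded norm, by (a) and \eqref{eq:orth}. Therefore the event $\mc G=\mc E\cap\{\max_jr_j^2\le K_3\log n\}$ has probability $1-O(1/n)$ for a suitable $K_3$.

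We work on $\mc G$. Let $|D|\le\gamma n/2$ and let $S$ be the complement of $D$. The eigenvalue bounds give $|Z_D\delta|\le K_1|Z_S\delta|$ for all $\delta$. Since $Z\tp r=0$,
\[
|r_S-Z_S\delta|^2=F-|r_D|^2+2r_D\tp Z_D\delta+|Z_S\delta|^2\ge F-(1+K_1^2)|r_D|^2 .
\]
Minimizing over $\delta$ shows that $F-F_D\le(1+K_1^2)K_3|D|\log n\le b|D|/2$. If $|D|>\gamma n/2$, then $F-F_D\le K_1n\le b|D|/2$ as well. By \eqref{eq:Rmin},
\begin{equation}\label{eq:inactive}
R(t\Lambda)=F/t\quad\text{for all }t\ge1/2\text{ on }\mc G .
\end{equation}

\emph{Step 4: the residual sum of squares.} Let $W=e_1(e_1-\delta_1\tp Z_1)$ on $\mc E_1$, and $W=0$ otherwise. Since $Ee_1^2=1$ and $E(e_1Z_1)=0$, we have $EW=\Pr(\mc E_1)$. Moreover, $EW^2=O(1)$ by (a).

Now $F=\sum_je_jr_j$, and $e_1r_1=(1-h_1)W$ on $\mc E_1$. The contribution of $\mc E_1^c$ to $E(e_1r_1)$ is exponentially small, because $|e_1r_1|\le|e|^2$ and $E|e|^4=O(n^2)$. By symmetry, the Cauchy--Schwarz inequality and \eqref{eq:lev},
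\[
EF=n(1-c)+nE\{(c-h_1)W\}+o(1)=n-d+O(\sqrt n).
\]
We always have $0\le F-R(\Lambda)\le|e|^2$, and this difference vanishes on $\mc G$. So its expectation is at most $\{E|e|^4\Pr(\mc G^c)\}^{1/2}=O(\sqrt n)$. The bounded differences inequality gives $R(\Lambda)=ER(\Lambda)+O_p(b\sqrt n)$. Altogether,
\[
F=n-d+O_p(b\sqrt n),
\]
which is the statement about $\wh\Lambda$.

As $n-d\ge\gamma n$, we conclude that $F/\tau=1+O_p(b/\sqrt n)$. On $\mc G\cap\{F/\tau>1/2\}$, relation \eqref{eq:inactive} and the monotonicity of $R$ give
\[
\ul\Lambda_*=\min\{1,\Lambda F/\tau\}=\min\{1,n\wh\Lambda/\tau\}.
\]
Since $\Lambda<1$, this proves the statement about $\ul\Lambda_*$. If $C$ is bounded, then $\Lambda$ is bounded away from one, and the statement about $\ul C_*$ follows. \qed

\subsection{Proof of Theorem \ref{th:imposs}}
The MCV and the class of normal distributions are invariant under regular linear maps. So we may assume $P=N(B,1)\otimes N(0,I_{d-1})$. Let $G$ be the $n\times(d-1)$ matrix formed by the last $d-1$ coordinates of the observations. For a unit vector $v\in\R^{d-1}$ and $\eps\in(0,1)$ put
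\[
P_{v,\eps}=N(B,1)\otimes N\big(\eps v,\ I-(1-\eps^4)vv\tp\big).
\]
In the direction $v$ the mean is $\eps$ and the standard deviation is $\eps^2$, so $C(P_{v,\eps})\le\eps$. Let $Q_\eps$ be the average of $P_{v,\eps}^n$ over a uniformly distributed $v$. Then $Q_\eps(\ul C\le\eps)\ge1-\alpha$.

Under both $P^n$ and $Q_\eps$, the first coordinates have the same law and are independent of $G$. The law of $G$ is invariant under orthogonal transformations from the right, so its conditional law given $GG\tp$ is the same in all cases. It therefore suffices to compare the laws of $GG\tp$.

Under $P^n$, this matrix has the Wishart distribution $W_n(d-1,I)$. Under $Q_\eps$, it is distributed as $W+aa\tp$ with independent $W\sim W_n(d-2,I)$ and $a\sim N(\eps\mathbf 1,\eps^4I_n)$. As $d-2\ge n$, the matrix $W$ has a density, and translations are continuous in $L^1$. Hence, as $\eps\to0$, $Q_\eps$ converges in total variation to the law $Q_0$ corresponding to $GG\tp\sim W_n(d-2,I)$. It follows that $Q_0(\ul C=0)\ge1-\alpha$.

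By the form of the Wishart density, $dQ_0/dP^n$ is proportional to $\det(GG\tp)^{-1/2}$. Under $P^n$ the determinant is a product of independent variables $\chi_i^2$, $i=d-n,\dots,d-1$ \citep[Theorems 3.2.1 and 3.2.15]{Mu82}. For $i\ge3$ we have $E\chi_i^{-2}=1/(i-2)$ and $E\chi_i^{-1}=1/E\chi_{i-1}\ge(i-1)^{-1/2}$. Thus
\[
E_{P^n}\Big(\frac{dQ_0}{dP^n}\Big)^2=\prod_{i=d-n}^{d-1}\frac{E\chi_i^{-2}}{(E\chi_i^{-1})^2}\le\prod_{i=d-n}^{d-1}\frac{i-1}{i-2}=\frac{d-2}{d-n-2}.
\]
The Cauchy--Schwarz inequality now gives
\[
(1-\alpha)^2\le Q_0(\ul C=0)^2\le\frac{d-2}{d-n-2}\,P^n(\ul C=0),
\]
which is the assertion. \qed

\end{document}
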